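# The efficiency of histogram confidence bands with optimal partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine asymptotically the smallest mean radius of an honest uniform confidence band centred at a histogram, for regression on $[0,1]^p$ with heteroscedastic Gaussian noise and Hölder regularity $\alpha\le1$. The minimum is taken over all non-random partitions and radius functions. To match the best band with non-random radius and unrestricted centre, the histogram needs asymptotically $\Lambda_{\alpha,p}$ times as many observations, where $\Lambda_{\alpha,p}$ is a geometric constant. We prove that $\Lambda_{\alpha,p}\sim\frac12e^{7/4+\alpha/8-\gamma}\,2^{p/2}$ as $p\to\infty$, with Euler's constant $\gamma$, and that Voronoi cells of random points attain this value.

## 1 Introduction

Let $m$ be a function of $p$ variables with Hölder regularity $\alpha\in(0,1]$, observed in the model $Y=m(X)+\varepsilon$. We ask how narrow a uniform confidence band around a histogram estimator of $m$ becomes when the partition is chosen as well as possible.

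Cattaneo, Farrell and Feng (2020) developed uniform inference for partitioning estimators of smooth functions. Neumeyer, Rabe and Trabs (2025), henceforth NRT, constructed honest histogram bands for all $\alpha\le1$ and all $p$. Their cells may have any shape subject to bounds on volume and diameter, and they propose this freedom as a way to improve performance. Bettinger, Portier and Saumard (2026) showed that optimal rates for such local averages hinge on the shape regularity of the cells. These results concern rates, so they cannot rank regular partitions. Scott (1988) compared the constants of a few planar bin shapes, for the integrated squared error of density histograms.

For unrestricted estimators, sharp constants in the supremum norm go back to Korostelev (1993) and Donoho (1994). Bertin (2004) treated several variables, and Gaïffas (2007) obtained spatially varying radii for random designs. We know of no corresponding result for the best histogram.

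We give one for Gaussian errors, non-random partitions and non-random radius functions, measuring a band by its mean radius. As $n\to\infty$, the problem reduces to a geometric optimisation that involves neither the design density nor the variance function. We then solve this optimisation asymptotically as $p\to\infty$. The best partition needs $(c_\alpha+o(1))2^{p/2}$ times as many observations as the optimal band, with an explicit $c_\alpha$ between $1.61$ and $1.84$. The same construction with cubes gives a factor of order $p^{-1/2}(\pi e/3)^{p/2}$, where $\pi e/3\approx2.85$. Flexible partitions therefore save an exponential factor, and another exponential factor cannot be removed.

The main tool is a theorem on partial coverings. Randomly placed balls of total density $\lambda$ cover a proportion $1-e^{-\lambda}$ of space, a fact that underlies the coverings of Rogers (1957). Bounds valid for all arrangements were studied by Erdős, Few and Rogers (1964). We show that, for fixed $\lambda$ and $p\to\infty$, no arrangement of balls with comparable volumes does better than the random one. We know of no earlier proof of this statement. It also closes the gap of order $1/p$ between the quantization bounds of Zador (1982).

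Section 2 states the results and Section 3 explains the argument. Section 4 evaluates the bounds in small dimensions and Section 5 concludes. Section 6 contains the proofs, and the appendix recalls two classical results.

## 2 Histogram bands and optimal partitions

We observe independent copies $(X_i,Y_i)_{i=1}^n$ of a pair $(X,Y)$ of the following form.

**Assumption 2.1.** We have $Y=m(X)+\sigma(X)\xi$, where $X$ takes values in $\mathcal X=[0,1]^p$ and $\xi$ is standard normal and independent of $X$. The density $f_X$ and the function $\sigma$ are known, measurable, and bounded away from zero and infinity.

As in NRT, no continuity of $f_X$ or $\sigma$ is required. The class $\mathcal H^\alpha(C_H)$ consists of all $m$ with $|m|\le C_H$ and $|m(x)-m(y)|\le C_H\|x-y\|^\alpha$ in the Euclidean norm. For a finite Borel partition of $\mathcal X$, let $A(x)$ be the cell containing $x$. The histogram estimator at $x$ is the mean of the $Y_i$ with $X_i\in A(x)$, and is zero if there are none.

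Fix $\beta\in(0,1)$. An estimator $\hat m$ and a non-random measurable function $w\ge0$ form an *honest band* if
$$
\inf_{m\in\mathcal H^\alpha(C_H)}\mathbb P\big(|\hat m(x)-m(x)|\le w(x)\ \ \forall x\in\mathcal X\big)\ge1-\beta .
$$
Its *mean radius* is $\int_{\mathcal X}w$, which is half its volume. Let $W_n^*$ be the infimum of the mean radius over all honest bands. Let $W_n^{\rm hist}$ be the infimum over those centred at a histogram with a non-random partition. The number, sizes and shapes of the cells are unrestricted.

Write $|A|$ for volume, $B$ for the unit ball and $v_p=|B|$. For a bounded set of positive volume define
$$
U_A(x)=\frac1{|A|}\int_A\|x-y\|^\alpha\,dy,\qquad D(A)=\frac1{|A|}\int_AU_A(x)\,dx .
$$
For a finite Borel partition $\mathcal A$ of a cube $Q$, put $\pi_A=|A|/|Q|$ and
$$
S(\mathcal A)=v_p\Big(\sum_{A}\pi_A|A|^{-1/2}\Big)^2\Big(\sum_{A}\pi_AD(A)\Big)^{p/\alpha},
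$$
where null cells are omitted. This quantity is invariant under dilations. Our constant is
$$
\Lambda_{\alpha,p}=\kappa\inf_{\mathcal A}S(\mathcal A),\qquad \kappa=\Big(1+\frac{2\alpha}p\Big)^{p/\alpha}\frac{p+2\alpha}{2(p+\alpha)} .
$$
Finally, with $\theta=\alpha/(2\alpha+p)$, let
$$
\psi_n=C_H^{1-2\theta}\Big(\frac{2p\log n}{(2\alpha+p)n}\Big)^{\theta},\qquad
C_*=\Big(\frac{(p+\alpha)(p+2\alpha)}{2\alpha^2v_p}\Big)^{\theta},\qquad
J=\int_{\mathcal X}\Big(\frac{\sigma^2}{f_X}\Big)^{\theta}.
$$

**Theorem 2.2.** *Grant Assumption 2.1 and fix $p\ge1$, $\alpha\in(0,1]$, $C_H>0$ and $\beta\in(0,1)$. As $n\to\infty$,*
$$
W_n^*\sim C_*J\psi_n\qquad\text{and}\qquad W_n^{\rm hist}\sim\Lambda_{\alpha,p}^{\theta}\,C_*J\psi_n .
$$

The first relation is a version of Korostelev's theorem and serves as the benchmark. The two relations give $W^{\rm hist}_{\lceil\Lambda_{\alpha,p}n\rceil}\sim W_n^*$, so $\Lambda_{\alpha,p}$ is the price of the histogram in sample size. The constants do not depend on $\beta$. Hence the lower bound also applies to asymptotically honest bands, including that of Theorem 2.2 in NRT.

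For the upper bound we tile $\mathcal X$ with small copies of one pattern $\mathcal A$, at a scale adapted to $\sigma^2/f_X$. The resulting partition, with $\Delta$ cells, satisfies the volume and diameter conditions of NRT. For small $\epsilon>0$ one can use the radius
$$
(1+\epsilon)\Big(C_H\,\mathbb E\big[\|x-X\|^\alpha\mid X\in A(x)\big]+\sqrt{\frac{2\log\Delta}{n\tau_\Delta(x)}}\Big),
$$
where $\tau_\Delta(x)=\mathbb P(X\in A(x))^2/\mathbb E[\sigma^2(X)\mathbb I_{A(x)}(X)]$. This is essentially the band of NRT, with a bias bound in place of undersmoothing. Its price in sample size is $\kappa S(\mathcal A)$, up to an arbitrarily small error.

Our main result evaluates the infimum over all patterns.

**Theorem 2.3.** *Let $\alpha\in(0,1]$, and let $Z,Z'$ be independent with density $v_p^{-1}e^{-\|z\|^p}$ on $\mathbb R^p$. For every $p$,*
$$
\kappa\,D(B)^{p/\alpha}\le\Lambda_{\alpha,p}\le\kappa\,\big(\mathbb E\|Z-Z'\|^\alpha\big)^{p/\alpha}.\tag{1}
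$$
*For fixed $\alpha$ and $p\to\infty$, the upper bound is asymptotically exact, and*
$$
\Lambda_{\alpha,p}\sim\tfrac12\exp\big(\tfrac74+\tfrac\alpha8-\gamma\big)\,2^{p/2}.\tag{2}
$$

The upper bound comes from Voronoi cells of independent uniform points. Thus no lattice, and no partition with non-convex or disconnected cells, improves on these by a constant factor in sample size as $p\to\infty$. The lower bound in (1) treats every cell as a ball. Asymptotically it is too small by the factor $e^{1-\gamma}\approx1.53$.

**Example 2.4.** A cubic grid corresponds to the pattern with the single cell $[0,1]^p$. Here $D([0,1]^p)=(p/6)^{\alpha/2}(1+O(1/p))$, by inequality (6) below. Stirling's formula shows that $\kappa S(\mathcal A)$ has order $p^{-1/2}(\pi e/3)^{p/2}$.

## 3 Proof strategy

The bias of the histogram at $x$ is largest when $m$ has a cusp at $x$. One function can have cusps in so many cells that the noise in one of them is nearly maximal. In suitable units, the radius must therefore be at least $U_{A(x)}(x)+|A(x)|^{-1/2}$ at most points. Integrating and optimising the scale leads to $S(\mathcal A)$.

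The factor $2^{p/2}$ has a simple origin. A kernel window is centred at $x$, whereas in a histogram $x$ is a typical point of its cell. Two typical points of a high-dimensional ball are $\sqrt2$ radii apart. For equal bias, the cell must be smaller than the window by the linear factor $\sqrt2$.

The constant in (2) requires $D(A)$ with relative error $o(1/p)$. Put $r_A=(|A|/v_p)^{1/p}$ and
$$
d(A)=\frac p\alpha\log\frac{D(A)}{(\sqrt2\,r_A)^\alpha}+\frac{2-\alpha}8 .
$$
The first step replaces distances between two points of a cell by distances to a centre.

**Lemma 3.1.** *Fix $\alpha\in(0,1]$ and $K>0$. There is a sequence $\epsilon_p\to0$ with the following property. If $A\subset\mathbb R^p$ is a bounded Borel set with $|A|>0$ and $d(A)\le K$, then there is a point $c_A$ such that, for $V$ uniform on $A$,*
$$
\mathbb E\min\Big\{p\log\frac{\|V-c_A\|}{r_A},\,K\Big\}\le d(A)+\epsilon_p .
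$$

The second step shows that the cells cannot all be concentrated near their centres.

**Theorem 3.2.** *For all $\lambda,\eta>0$ and $K\ge1$ there is $p_0$ such that the following holds for $p\ge p_0$. Let $Q\subset\mathbb R^p$ be a cube, and let finitely many balls $B_k$ satisfy $\max_k|B_k|\le K\min_k|B_k|$ and $\sum_k|B_k|\le\lambda|Q|$. Then*
$$
\Big|Q\setminus\bigcup_kB_k\Big|\ge(e^{-\lambda}-\eta)|Q| .
$$

To prove this, we move a uniform point by a small Gaussian step, which preserves its distribution modulo $Q$. Given the starting point, landing in a particular ball is essentially a rare Gaussian tail event. Whatever their correlations, such events are all avoided with at least nearly the Poisson probability. The idea is inspired by the fact that particle systems invariant under independent motions are typically mixtures of Poisson processes (Liggett, 1978; Ruzmaikina and Aizenman, 2005).

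Theorem 3.2 also applies to the quantization constant
$$
q_p=\lim_{k\to\infty}k^{2/p}\inf_{\#F=k}\int_{[0,1]^p}\operatorname{dist}(x,F)^2\,dx .
$$
Zador (1982) proved that the limit exists and that $p/(p+2)\le v_p^{2/p}q_p\le\Gamma(1+2/p)$. Conway and Sloane (1985) conjectured a stronger lower bound, and Ordentlich (2025) showed that lattices attain $1+O(1/p)$. We obtain the coefficient of $1/p$.

**Corollary 3.3.** *As $p\to\infty$, we have $v_p^{2/p}q_p=1-2\gamma/p+o(1/p)$.*

## 4 Numerical illustration

Take $\alpha=1$. The mean distance in the unit ball is
$$
D(B)=\frac{2^{p+1}\,p\,\Gamma(p/2+1)^2}{(p+1)\sqrt\pi\,\Gamma(p+3/2)} .
$$
The table compares the lower bound in (1) with the value for cubes, computed from the mean distances of Anderssen et al. (1976).

| $p$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Lower bound for every partition | 1.5 | 2.186 | 3.148 | 6.43 | 37.2 |
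| $\kappa S$ for cubes | 1.5 | 2.278 | 3.512 | 8.64 | 92 |

Intervals are optimal on the line. A regular hexagon of side one has mean distance $0.8262\ldots$, which gives $2.186\le\Lambda_{1,2}\le2.202$. In the plane, therefore, no partition saves even one percent of the observations over hexagons. In dimension ten, every partition needs asymptotically more than 37 times the sample size of the optimal band.

## 5 Conclusion

Theorems 2.2 and 2.3 quantify what the flexible partitions of NRT can achieve uniformly over a Hölder class. The gain over cubes is small in the plane and exponential in high dimension, where a loss of order $2^{p/2}$ remains.

The limits are taken first in $n$ and then in $p$. Data-dependent partitions and radii are not covered. Our lower bound also bounds the maximal radius, but we do not claim that it is sharp for that criterion. The exact value of $\Lambda_{\alpha,p}$ for fixed $p\ge2$ remains open.

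## 6 Proofs

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 6.1 Proof of Theorem 2.2

Let $h\in(0,1)$ solve $nC_H^2h^{2\alpha+p}=2\log h^{-p}$, so that $C_Hh^\alpha\sim\psi_n$. We measure lengths in units of $h$, and responses and radii in units of $C_Hh^\alpha$. Put
$$
T=1/h,\qquad N=nh^p,\qquad u=\sqrt{2\log T^p}.
$$
Both $T$ and $N$ grow polynomially in $n$. The feature space is now $[0,T]^p$, the Hölder constant is $1$ and the bound on $|m|$ is $T^\alpha$. Write $f,\sigma$ for $f_X(h\,\cdot),\sigma(h\,\cdot)$. A set $A$ contains $N\int_Af$ design points on average, and the noise has standard deviation $\sigma(X_i)\sqrt N/u$. The *proportion* of a set is its volume divided by $T^p$.

For a weight function $k\ge0$ let $\hat m_k=\sum_ik(X_i)Y_i/\sum_ik(X_i)$. Given the design, its noise is normal with standard deviation $\hat s_k/u$, where
$$
\hat s_k^2=\frac{N\sum_ik^2(X_i)\sigma^2(X_i)}{(\sum_ik(X_i))^2}.
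$$
Define also
$$
s_k^2=\frac{\int k^2\sigma^2f}{(\int kf)^2},\qquad b_k(x)=\frac{\int\|x-y\|^\alpha k(y)f(y)\,dy}{\int kf}.
$$
For $k=\mathbb I_A$ we use the index $A$. Direct calculation gives, for $H,\omega>0$,
$$
\int_{\mathbb R^p}(H-\|y\|^\alpha)_+^2\,dy=(H/C_*)^{1/\theta},\tag{3}
$$
$$
\min_{t>0}\sum_{A\in\mathcal A}\pi_A\Big(D(tA)+\sqrt{\omega/|tA|}\Big)=C_*\big(\kappa S(\mathcal A)\,\omega\big)^\theta.\tag{4}
$$

Fix $\epsilon\in(0,1/10)$. By Lebesgue's differentiation theorem we can split the feature space into a fixed number of congruent cubes $Q_j$ with the following property. If $f_j,\sigma_j$ are the averages of $f,\sigma$ on $Q_j$, then $|f/f_j-1|\le\epsilon$ and $|\sigma/\sigma_j-1|\le\epsilon$ on each $Q_j$, outside a set $E$ of total proportion at most $\epsilon^3$. With $\omega_j=\sigma_j^2/f_j$, the average of the numbers $\omega_j^\theta$ is $J+O(\epsilon)$. Constants in terms of the form $O(\epsilon^c)$ depend on neither $\epsilon$ nor $n$.

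*Step 1: upper bounds.* Assign to each $x$ a weight $k_x$ from a family of $O(T^p)$ uniformly bounded functions. Suppose that $k_x$ is supported within bounded distance of $x$ and that $\int k_x$ is bounded away from zero. We claim that
$$
\hat m_{k_x}\pm\big(b_{k_x}(x)+s_{k_x}+\epsilon\big)
$$
has coverage tending to one, uniformly in $m$.

The conditional bias is bounded by the empirical version of $b_{k_x}(x)$. By Bernstein's inequality and a union bound, this version and $\hat s_{k_x}$ differ from $b_{k_x}(x)$ and $s_{k_x}$ by $o_{\mathbb P}(1)$, uniformly in $x$. It suffices here to consider $x$ on grids of fixed mesh, because both versions of $b_k$ are Hölder with constant one. The largest of the $O(T^p)$ standardised noise terms exceeds $u$ in absolute value with probability $O(T^p\bar\Phi(u))\to0$. This proves the claim.

For the histogram, fix a pattern $\mathcal A$ and merge its null cells into another cell. Tile each $Q_j$ by copies of $\mathcal A$ whose scale tends to the minimiser in (4) for $\omega=\omega_j$, and take $k_x=\mathbb I_{A(x)}$. The radius is bounded. Cells in which $E$ has relative volume above $\epsilon$ have total proportion at most $\epsilon^2$. On every other cell $A\subset Q_j$, the radius is $U_A(x)+\sqrt{\omega_j/|A|}+O(\epsilon)$. By (4), the mean radius is $C_*(\kappa S(\mathcal A))^\theta J+O(\epsilon)+o(1)$.

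For $W_n^*$ and $x\in Q_j$, take $k_x(y)=(H_j-\|y-z\|^\alpha)_+$. Here $H_j=C_*\omega_j^\theta$, and $z$ is the point nearest to $x$ of a grid of mesh $\epsilon$ in $[0,T]^p$. If the support lies in $Q_j$ and $f=f_j$, $\sigma=\sigma_j$ there, then (3) gives $s_k=\int k^2/\int k$, so that $b_k(z)+s_k=H_j$. By Fubini's theorem, the support lies in $Q_j$ and meets $E$ in relative volume at most $\epsilon$, except for a proportion $O(\epsilon^2)+o(1)$ of points $x$. The mean radius is therefore at most $C_*J+O(\epsilon^\alpha)+o(1)$.

*Step 2: lower bound for $W_n^*$.* Consider a sequence of honest bands. Put
$$
H(x)=(1-\epsilon)C_*\big(\sigma^2(x)/f(x)\big)^\theta,\qquad \phi_x(y)=(H(x)-\|y-x\|^\alpha)_+ .
$$
By (3), Lebesgue's differentiation theorem and $1/\theta\ge3$, we have $\int\phi_x^2f/\sigma^2\le1-2\epsilon$ for all $x$ outside a set of vanishing proportion.

Suppose that the proportion of $\{w<H\}$ stays bounded away from zero along a subsequence. We can then select at least $cT^p$ points $x_l$ in this set that satisfy the integral bound, separated by a constant so large that all functions $\sum_l\pm\phi_{x_l}$ belong to the class. On the coverage event, the values $\hat m(x_l)$ reveal all the signs.

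Under independent uniform signs and given the design, the probability of recovering all signs is at most $\prod_l\Phi(ue_l)$, where $e_l^2=N^{-1}\sum_i\phi_{x_l}^2(X_i)/\sigma^2(X_i)$. By Bernstein's inequality, $\max_le_l^2\le1-\epsilon$ with probability tending to one. Since $T^p\bar\Phi(\sqrt{1-\epsilon}\,u)\to\infty$, this contradicts honesty. Hence the mean radius is at least $(1-\epsilon)C_*J-o(1)$.

*Step 3: a pointwise bound for histograms.* Consider a sequence of honest histogram bands, and ignore null cells. Put $K=\epsilon^{-3}$ and $R^\alpha=3K$. Define $\tilde b_A$ like $b_A$, with $\|x-y\|\wedge R$ in place of $\|x-y\|$. We show that
$$
\mathcal V=\big\{x:\ w(x)\le K,\ \ w(x)<\tilde b_{A(x)}(x)+(1-\epsilon)s_{A(x)}-\epsilon\big\}
$$
has vanishing proportion.

For a finite set $F$, let $g_F=(\operatorname{dist}(\cdot,F)\wedge R)^\alpha$ and $m=g_F-2K$. This function belongs to the class for large $n$. At $x\in F$, the error $\hat m(x)-m(x)$ equals $2K$ if the cell contains no observation. Otherwise it is the sample mean of $g_F$ over the cell plus noise.

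For large $n$, every cell meeting $\mathcal V$ has volume at most $\log n$. If not, take $F=\{x\}$ with $x\in\mathcal V$ in a larger cell. The error at $x$ then tends to $3K>w(x)$ in probability along a subsequence, contradicting honesty.

Now suppose that $|\mathcal V|\ge\eta T^p$ along a subsequence, for some $\eta>0$. Draw $k=\lceil T^{p(1-\epsilon)}\rceil$ independent uniform points $x_l$ from $\mathcal V$, and put $A_l=A(x_l)$. Given $x_l$, another point falls in $A_l$ with probability at most $k\log n/(\eta T^p)\to0$. The expected fraction of the design mass of $A_l$ within distance $R$ of another point is at most $kv_pR^p/(\eta T^p)\to0$. We can therefore fix $F=\{x_1,\dots,x_k\}$ such that, for at least $k/2$ indices, the cells $A_l$ are distinct and
$$
\int_{A_l}g_Ff\Big/\int_{A_l}f\ \ge\ \tilde b_{A_l}(x_l)-\epsilon/2 .
$$
For each such index we claim that, with probability $1-o(1)$ uniformly in $l$,
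$$
\mathbb P\big(\hat m(x_l)-m(x_l)>w(x_l)\mid X_1,\dots,X_n\big)\ge\bar\Phi\big((1-\epsilon)^{3/4}u\big).\tag{5}
$$
Let $a_0=\inf\sigma^2/(8K^2\sup f)$. Chebyshev's inequality gives the following with probability $1-o(1)$.

- If $|A_l|\ge a_0$, the sample mean of $g_F$ is at least $\tilde b_{A_l}(x_l)-\epsilon$, and $\hat s_{A_l}\ge(1-\epsilon)^{1/4}s_{A_l}$.
- If $|A_l|<a_0$, the cell contains at most $2Na_0\sup f$ observations. It is then empty or has $\hat s_{A_l}\ge2K$.

In both cases (5) follows from $x_l\in\mathcal V$.

By Markov's inequality, (5) holds for at least $k/4$ distinct cells with probability tending to one. Their errors are conditionally independent, and $k\bar\Phi((1-\epsilon)^{3/4}u)\to\infty$. So the coverage tends to zero, a contradiction.

*Step 4: integration.* We may assume that the mean radius is bounded. Call a point exceptional if it lies in $\mathcal V\cup E\cup\{w>K\}$ or within distance $R$ of the boundary of some $Q_j$. For large $n$ these points have proportion $O(\epsilon^3)$. Let $A'$ be the non-exceptional part of a cell $A$, and keep it if $|A'|\ge(1-\epsilon)|A|>0$. The complement $\mathcal R$ of the kept sets has proportion $O(\epsilon^2)$.

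For $x,x'$ in a kept set $A'$, the triangle inequality gives
$$
(\|x-x'\|\wedge R)^\alpha\le\tilde b_A(x)+\tilde b_A(x')\le2K+2\epsilon<R^\alpha .
$$
Thus $A'$ has diameter less than $R$ and lies in a single $Q_j$. Since it avoids $\mathcal V$ and $E$,
$$
w(x)+\epsilon\ge(1-O(\epsilon))\Big(U_{A'}(x)+\sqrt{\omega_j/|A'|}\Big),\qquad x\in A'.
$$
Cut each $\mathcal R\cap Q_j$ along a grid of cubes with side in $[1,2]$. This produces at most $T^p$ pieces $P$, and the Cauchy–Schwarz inequality gives
$$
\sum_P\big(|P|D(P)+|P|^{1/2}\big)\le(2\sqrt p)^\alpha|\mathcal R|+\sqrt{T^p|\mathcal R|}=O(\epsilon)T^p .
$$
The pieces and the kept sets partition each $Q_j$. Applying (4) to these partitions shows that the mean radius is at least $\Lambda_{\alpha,p}^\theta C_*J-O(\epsilon)$. Let $\epsilon\to0$. ∎

### 6.2 Proof of Theorem 2.3 and Corollary 3.3

Put $a=\alpha/2$. We use the inequality
$$
\Big|(1+x)^a-1-ax+\tfrac{a(1-a)}2x^2\Big|\le|x|^3,\qquad x\ge-1.\tag{6}
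$$
For $|x|\le1$ it follows from $\sum_{j\ge1}|\binom aj|=1$, and for $x\ge0$ from Taylor's formula.

Let $V,V'$ be independent copies of a rotation invariant vector such that $\|V\|^p$ is uniform on $[0,1]$ or standard exponential. The variable
$$
x=\tfrac12\|V-V'\|^2-1=\tfrac12(\|V\|^2+\|V'\|^2)-1-\langle V,V'\rangle
$$
satisfies $\mathbb Ex=\frac2p\mathbb E\log\|V\|^p+O(p^{-2})$, $\mathbb Ex^2=\frac1p+O(p^{-2})$ and $\mathbb E|x|^3=O(p^{-3/2})$. By (6),
$$
\frac p\alpha\log\frac{\mathbb E\|V-V'\|^\alpha}{2^a}+\frac{2-\alpha}8\ \longrightarrow\ \mathbb E\log\|V\|^p .\tag{7}
$$
The limit is $-1$ in the uniform case, so $d(B)\to-1$. It is $-\gamma$ in the exponential case, which is that of $Z$. As $\kappa\to e^2/2$, the upper bound in (1) is asymptotically equivalent to the right-hand side of (2).

*Upper bound in (1).* Place $k$ independent uniform points in a cube $Q$ of volume $kv_p$, and let $\mathcal A_k$ be their Voronoi partition of $Q$. The Cauchy–Schwarz inequality gives $v_p(\sum_A\pi_A|A|^{-1/2})^2\le1$.

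For a probability measure $\mu$ with characteristic function $\hat\mu$,
$$
\iint\|x-y\|^\alpha\,d\mu(x)\,d\mu(y)=c\int\frac{1-|\hat\mu(t)|^2}{\|t\|^{p+\alpha}}\,dt,\qquad c=c(\alpha,p)>0 .
$$
The left-hand side is thus concave in $\mu$. Let $Z_k$ be the difference between an independent uniform point of $Q$ and the nearest of the $k$ points. Its law is a mixture of uniform laws on translated cells. Hence, for an independent copy $Z_k'$,
$$
\mathbb E\sum_{A\in\mathcal A_k}\pi_AD(A)\le\mathbb E\|Z_k-Z_k'\|^\alpha .
$$
For fixed $p$ and $k\to\infty$, the density of $Z_k$ converges to $v_p^{-1}e^{-\|z\|^p}$. Moreover $\mathbb P(\|Z_k\|>t)\le e^{-c't^p}$ with $c'>0$ depending only on $p$. The right-hand side therefore tends to $\mathbb E\|Z-Z'\|^\alpha$, which proves the bound.

*Lower bounds.* Dilate an arbitrary partition so that $\sum_A\pi_Ar_A^{-p/2}=1$. The function $\chi(s)=\log s+2s^{-1/2}-2$ is non-negative and tends to infinity at $0$ and at $\infty$. By Jensen's inequality,
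$$
\log\frac{S(\mathcal A)}{2^{p/2}}+\frac{2-\alpha}8\ \ge\ \sum_A\pi_A\big(d(A)+\log r_A^p\big)=\sum_A\pi_A\big(d(A)+\chi(r_A^p)\big).\tag{8}
$$
Theorem A.1 gives $d(A)\ge d(B)$, and the lower bound in (1) follows.

For (2), take an arbitrary partition in each dimension and fix $K>0$. Call a cell *round* if $d(A)\le K$ and $\chi(r_A^p)\le K+2$. For large $p$ we have $d(B)\ge-2$, so every other cell satisfies $d(A)+\chi(r_A^p)\ge K$.

Let $V$ be uniform on the cube $Q$. Put $M=(\|V-c_A\|/r_A)^p$ if $V$ lies in a round cell $A$, and $M=\infty$ otherwise. By Lemma 3.1, the right-hand side of (8) is at least
$$
\mathbb E\min\{\log M,K\}-o(1)=K-\int_{-\infty}^K\mathbb P(M\le e^x)\,dx-o(1).
$$
If $M\le\lambda$, then $V$ lies in one of the balls with centre $c_A$ and volume $\lambda|A|$, with $A$ round. These balls have total volume at most $\lambda|Q|$, and their volume ratios are bounded in terms of $K$. The union bound and Theorem 3.2 give
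$$
\mathbb P(M\le\lambda)\le\min\{\lambda,\ 1-e^{-\lambda}+o(1)\}.\tag{9}
$$
By Fatou's lemma, the lower limit of the left-hand side of (8) is at least $\mathbb E\min\{\log M_0,K\}$, with $M_0$ standard exponential. This tends to $-\gamma$ as $K\to\infty$, which proves (2).

For Corollary 3.3, let $V$ be uniform on $[0,1]^p$ and $M=kv_p\operatorname{dist}(V,F)^p$. Then (9) holds uniformly in $k$ and $F$. The same integration gives
$$
\mathbb EM^{2/p}\ge1+\frac2p\,\mathbb E\log M\ge1-\frac{2\gamma+o(1)}p .
$$
Zador's upper bound $\Gamma(1+2/p)$ has the same expansion. ∎

### 6.3 Proof of Theorem 3.2

We need a one-sided, asymptotic counterpart of the inequality of Šidák (1967). Sharper bounds of this type follow from Nakamura and Tsuji (2025) by exponential tilting, the route taken by Mulgund (2026) for equal thresholds. An elementary argument suffices here.

**Lemma 6.1.** *For every $\eta>0$ there is $u_0\ge1$ with the following property. If $(G_i)$ is a countable jointly Gaussian family of standard normal variables and all $u_i\ge u_0$, then*
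$$
\mathbb P(G_i\le u_i\ \forall i)\ge\exp\Big(-\sum_i\bar\Phi(u_i)\Big)-\eta .
$$

*Proof.* It suffices to treat finite families. Put $p_i=\bar\Phi(u_i)$ and $\mu=\sum_ip_i$. We may assume $\mu\le\log(1/\eta)$. Let $q_{ij}$ be the correlations, let $G_i'$ be further independent standard normal variables, and define
$$
P(s)=\mathbb P\big(\sqrt s\,G_i+\sqrt{1-s}\,G_i'\le u_i\ \forall i\big),\qquad s\in[0,1].
$$
Let $\varphi(x,y;r)$ be the standard bivariate normal density with correlation $r$. For $x,y\ge1$ and $0\le r<1$,
$$
\frac{\partial}{\partial r}\log\varphi(x,y;-r)=\frac r{1-r^2}-\frac{xy(1+r^2)+r(x^2+y^2)}{(1-r^2)^2}<0 .
$$
For $q_{ij}<0$ and $\tau\in(0,1)$, this monotonicity and Theorem A.2 give
$$
\int_{1-\tau}^1|q_{ij}|\,\varphi(u_i,u_j;sq_{ij})\,ds\le\tau\int_0^1|q_{ij}|\,\varphi(u_i,u_j;sq_{ij})\,ds\le\tau p_ip_j .
$$
Now differentiate $P$ by Theorem A.2 and discard the terms with $q_{ij}\ge0$. Since $P$ is continuous at $1$, we obtain $P(1)\ge P(1-\tau)-\tau\mu^2/2$.

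Next, $P(1-\tau)=\mathbb E\prod_i(1-\xi_i)$, where $\xi_i=\bar\Phi\big((u_i-\sqrt{1-\tau}\,G_i)/\sqrt\tau\big)$ has mean $p_i$. The moment $\mathbb E\xi_i^2$ is the probability that two standard normal variables with correlation $1-\tau$ both exceed $u_i$. Passing to their sum and using that Mills' ratio decreases, we get
$$
\mathbb E\xi_i^2\le\bar\Phi\big(u_i\sqrt{2/(2-\tau)}\big)\le p_ie^{-\tau u_0^2/4}.
$$
Since $\prod_i(1-\xi_i)\ge e^{-\sum_i\xi_i}-\frac12\sum_i\xi_i^2$, Jensen's inequality yields
$$
P(1)\ge e^{-\mu}-\tfrac12\tau\mu^2-\tfrac12\mu e^{-\tau u_0^2/4}.
$$
Choose first $\tau$ small and then $u_0$ large. ∎

*Proof of Theorem 3.2.* Dilate so that the radii satisfy $1\le\rho_k^p\le K$. Repeat the balls periodically with period cell $Q$, which can only reduce the uncovered part of $Q$. From now on $k$ indexes the periodic family, with centres $c_k$. Take $u_0$ from Lemma 6.1, fix $b>0$ with $\lambda e^{bu_0-b^2/2}\le\eta$, and put $\delta=b/p$. All limits below are for $p\to\infty$ and are uniform over the arrangements.

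Let $V$ be uniform on $Q$ and let $G\sim\mathcal N(0,I_p)$ be independent of it. Then $V+\delta G$ is uniform modulo the period lattice. Define
$$
\ell_k=\|V-c_k\|,\qquad G_k=\langle G,c_k-V\rangle/\ell_k,\qquad\tilde\rho_k^2=\rho_k^2-\delta^2(p-p^{2/3}).
$$
Given $V$, the $G_k$ are jointly Gaussian and standard normal. The event $\|G\|^2>p-p^{2/3}$ has probability tending to one, and on it
$$
\|V+\delta G-c_k\|^2-\rho_k^2>\ell_k^2-2\delta\ell_kG_k-\tilde\rho_k^2 .
$$
On this event, $V+\delta G$ is therefore uncovered whenever $G_k\le u_k(V)$ for all $k$, where
$$
u_k(y)=\frac{\|y-c_k\|^2-\tilde\rho_k^2}{2\delta\|y-c_k\|}=\frac{\tilde\rho_k}\delta\sinh\Big(\log\frac{\|y-c_k\|}{\tilde\rho_k}\Big).
$$
We have $\tilde\rho_k\to1$ and $(\tilde\rho_k/\rho_k)^p\to e^{-b^2/2}$. Hence, for each $z\in\mathbb R$,
$$
\frac{|\{y:u_k(y)\le z\}|}{|B_k|}=\Big(\frac{\tilde\rho_k}{\rho_k}\Big)^p\exp\Big(p\operatorname{arsinh}\frac{bz}{p\tilde\rho_k}\Big)\longrightarrow e^{bz-b^2/2}.\tag{10}
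$$
For large $p$ this ratio is at most $e^{2b|z|}$ for all $z$. Integrating (10) against the standard normal density gives
$$
\int_{\mathbb R^p}\bar\Phi(u_k(y))\,dy=(1+o(1))|B_k| .
$$
Summing over the periodic family, we conclude that
$$
\mathbb E\sum_k\bar\Phi(u_k(V))\le\lambda+o(1),\qquad\mathbb P\big(\exists k:u_k(V)<u_0\big)\le\eta+o(1).
$$
Apply Lemma 6.1 conditionally on $V$, and then Jensen's inequality. The probability that $V+\delta G$ is uncovered is at least $e^{-\lambda}-2\eta-o(1)$. Since $\eta$ was arbitrary, the theorem follows. ∎

### 6.4 Proof of Lemma 3.1

It suffices to consider an arbitrary sequence of sets $A\subset\mathbb R^p$ with $r_A=1$ and $d(A)\le K$, as $p\to\infty$. Constants depend only on $\alpha$ and $K$, and again $a=\alpha/2$. Since $d(A)\ge d(B)\to-1$, we have $D(A)=2^a+O(1/p)$. In particular $D(A)\le3/2$ for large $p$.

*Step 1: bounding the diameter.* Let $A'=\{x\in A:U_A(x)\le8\}$ and $q=1-|A'|/|A|$. The triangle inequality gives $\operatorname{diam}(A')^\alpha\le16$. Moreover,
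$$
D(A)\ge(1-q)^2D(A')+8q .
$$
This implies $q\le1/4$ and $D(A')\le3$, and then $D(A)\ge D(A')+2q$. By Theorem A.1, $D(A')\ge(1-q)^{\alpha/p}D(B)=2^a-O(1/p)$. Hence $q=O(1/p)$ and $d(A')\le d(A)+O(1/p)$.

The set $A\setminus A'$ contributes at most $qK=o(1)$ to the expectation in the lemma, and $r_{A'}\le r_A$. After replacing $A$ by a dilate of $A'$, we may thus assume that $r_A=1$ and that $\operatorname{diam}(A)$ and $d(A)$ are bounded. It remains to find $c$ with
$$
p\,\mathbb E\log\|V-c\|\le d(A)+o(1).\tag{11}
$$

*Step 2: choice of the centre.* Let $V'$ be an independent copy of $V$. By Theorem A.1, $\|V-V'\|$ is stochastically larger than the corresponding distance in $B$, which tends to $\sqrt2$ in probability. Together with $D(A)\to2^a$, this forces $\|V-V'\|\to\sqrt2$ in probability. The diameter is bounded, so $\mathbb E\|V-\mathbb EV\|^2\to1$.

Let $c$ minimise $\mathbb E\|V-c\|^{1+a}$, and write $V-c=\ell\Theta$ with $\ell=\|V-c\|$. The point $c$ lies in the closed convex hull of $A$, so $\ell$ is bounded. Minimality gives
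$$
\mathbb E[\ell^a\Theta]=0,\qquad\mathbb E\ell\le\big(\mathbb E\|V-\mathbb EV\|^2\big)^{1/2}\to1 .
$$
Since $\mathbb P(\ell\le s)\le s^p$, we have $\mathbb E(\log\ell)_-\le1/p$. Put $L=(\log\ell)_+$ and $\eta=\mathbb EL+1/p$. Then
$$
\eta\le\mathbb E\log\ell+2/p\le\log\mathbb E\ell+2/p,\qquad\text{so that }\eta\to0.\tag{12}
$$

Write $V'-c=\ell'\Theta'$ and $t=\langle\Theta,\Theta'\rangle$. Let $\tilde{\mathbb E}$ denote expectation under the density $(\ell\ell')^a/(\mathbb E\ell^a)^2$. This density is bounded, it keeps $V,V'$ independent, and $\tilde{\mathbb E}t=0$. From $\|V-V'\|^2\ge2\ell\ell'(1-t)$, Jensen's inequality and (6),
$$
D(A)\ge2^a(\mathbb E\ell^a)^2\,\tilde{\mathbb E}(1-t)^a\ge2^ae^{\alpha\mathbb E\log\ell}\Big(1-\tfrac{a(1-a)}2\tilde{\mathbb E}t^2-\tilde{\mathbb E}|t|^3\Big).\tag{13}
$$

*Step 3: moments of $t$.* Let $H$ be a symmetric matrix with $\operatorname{tr}H\le1/2$ and Frobenius norm $\|H\|_F\le1/2$. Then $\log\det(I_p-H)\ge-3/4$. So the ellipsoid $\{y:y^\top(I_p-H)y\le e^{-s}\}$ has volume at most $2e^{-ps/2}|A|$.

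Put $\zeta_H=(\Theta^\top H\Theta-2\log\ell)_+$. If $\zeta_H>s>0$, then $\ell^2(1-\Theta^\top H\Theta)\le e^{-s}$, so $V-c$ lies in that ellipsoid. Therefore
$$
\Theta^\top H\Theta\le2L+\zeta_H,\qquad\mathbb E\zeta_H\le4/p,\qquad\mathbb E\zeta_H^2\le16/p^2.\tag{14}
$$
The matrix $\Sigma=\tilde{\mathbb E}\,\Theta\Theta^\top-I_p/p$ has trace zero. If it is non-zero, (14) with $H=\Sigma/(2\|\Sigma\|_F)$ gives $\|\Sigma\|_F=2\tilde{\mathbb E}\,\Theta^\top H\Theta=O(\eta)$. Hence
$$
\tilde{\mathbb E}t^2=\|\Sigma+I_p/p\|_F^2=1/p+O(\eta^2).
$$
Next apply (14) conditionally on $V'$ with $H=\Theta'\Theta'^\top/2$, and again with $V$ and $V'$ exchanged. This gives $t^2/2\le2L+\zeta$ and $t^2/2\le2L'+\zeta'$, where $L'=(\log\ell')_+$. The conditional means $\mathbb E[\zeta\mid V']$ and $\mathbb E[\zeta'\mid V]$ are at most $4/p$, and both second moments are at most $16/p^2$. Multiplying the two inequalities and using the independence of $L$ and $L'$, we get $\mathbb Et^4=O(\eta^2)$. Thus $\tilde{\mathbb E}|t|^3=O(\eta^{3/2})$.

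Inserting these bounds into (13) and using (12) gives
$$
d(A)\ge p\,\mathbb E\log\ell-O(p\eta^{3/2})\ge p\eta\,\big(1-O(\eta^{1/2})\big)-2 .
$$
Since $d(A)$ is bounded and $\eta\to0$, it follows that $\eta=O(1/p)$. The first inequality is then (11). ∎

## Appendix: Two classical results

The first statement is a special case of Riesz's rearrangement inequality; see Lieb and Loss (2001, Theorem 3.7).

**Theorem A.1.** *Let $A\subset\mathbb R^p$ be a Borel set with $|A|=|B|$. For every $t>0$, the probability that two independent uniform points of $A$ are within distance $t$ is at most the corresponding probability for $B$.*

The second is due to Plackett (1954).

**Theorem A.2.** *For a centred Gaussian vector with unit variances and non-singular correlation matrix $(r_{ij})$, and for $i<j$,*
$$
\frac{\partial}{\partial r_{ij}}\mathbb P(G_l\le u_l\ \forall l)=\varphi(u_i,u_j;r_{ij})\,\mathbb P(G_l\le u_l\ \forall l\ne i,j\mid G_i=u_i,\,G_j=u_j).
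$$
*In particular, $\frac{\partial}{\partial r_{12}}\mathbb P(G_1>u_1,G_2>u_2)=\varphi(u_1,u_2;r_{12})$.*
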